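# Weight-relaxed model averaging after data-driven screening in high-dimensional generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high-dimensional regression, the models to be averaged are usually found by screening the same data that are used to fit and weight them. Ando and Li [*Ann. Statist.* **45** (2017) 2654–2679] proved that leave-one-out cross-validation selects asymptotically optimal weights in $[0,1]^M$ for misspecified generalized linear models, treating the $M$ candidates as fixed. We show that this conclusion can fail after marginal screening, and we construct a randomized weight selector that restores it. The candidates may be produced from the full sample by any measurable rule that uses at most $s$ of the $p$ predictors. We assume bounded predictors, a sparse eigenvalue bound $\kappa$ with $s\log p\,(\log n)^3=o(\kappa n)$, and true and averaged natural parameters in a fixed compact interval. The responses are independent with bounded variances, and their otherwise unknown laws dominate a fixed multiple of known distributions. If the smallest Kullback–Leibler loss has exact order $\zeta_n$, the suitably tuned selector is asymptotically optimal when $Mn^{1/2}=o(\zeta_n)$. This is weaker than the rate condition of Ando and Li. For logistic regression, $M^2+M(s\log p/\kappa)^{1/2}=o(\zeta_n)$ suffices. No selector has such a guarantee when $s=n$.

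*Key words and phrases.* Asymptotic optimality, model averaging, model misspecification, selection bias, variable screening.

## 1. Introduction.

When several regression models compete to explain the same data, a weighted average of their predictions is often more accurate than any one of them. The usual benchmark for a choice of weights is asymptotic optimality: the loss of the chosen average, divided by the smallest loss available from any weights, should tend to one. Following Li (1987), this property has been established for the Mallows criterion [Hansen (2007)], the jackknife [Hansen and Racine (2012)] and a Kullback–Leibler (KL) criterion [Zhang et al. (2016)].

For problems with more predictors than observations, Ando and Li (2014, 2017) rank the predictors by marginal significance, divide the leading ones into $M$ groups and fit one model to each group. Their weights range over $[0,1]^M$ and need not sum to one. Theorem 2 of Ando and Li (2017) shows that leave-one-out weights are asymptotically optimal for misspecified generalized linear models. It requires $4K$ error moments and $M^{2+1/K}n^{1/2}=o(\zeta_n)$, where $\zeta_n$ is the smallest risk. It also treats the groups as nonrandom, although the procedure builds them from the responses. Screening before cross-validation is a known source of bias [Ambroise and McLachlan (2002)].

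Later work has widened the theory in other directions. Yu, Zhang and Liang (2025) treat general losses when the candidate estimators have nonrandom limits and the oracle risk exceeds $n^{1/2}$. Wan, Fang and Jiang (2025) allow exponentially many penalized candidates on given index sets, provided that approximation error dominates estimation error. Yu, Li and Zhang (2026) obtain finite-sample bounds for averages of lasso fits with prespecified penalty levels. Sharper oracle inequalities are available for fixed functions [Rigollet (2012)] and for prespecified linear estimators [Bellec (2018), Peng (2025)]. To our knowledge, no earlier result gives optimal weights for arbitrarily screened full-sample fits when the selection bias can exceed the oracle loss.

In this paper, we make the screening step part of the theorem. Theorem 1 shows that leave-one-out weights can then have a diverging loss ratio, so a different selector is needed. Theorem 2 provides one. Its output is a weight vector for the original full-sample fits, and its benchmark is the best realized loss of those same fits. The rule that generates the candidates need not be stable or consistent, and two moments suffice. The rate condition becomes $Mn^{1/2}=o(\zeta_n)$, where $\zeta_n$ is now the order of the oracle loss. For logistic regression, the factor $n^{1/2}$ can be replaced by $(\zeta_n+s\log p/\kappa)^{1/2}$. In return, we assume bounded natural parameters, a bounded design with a sparse eigenvalue condition, and a minorization of the response laws.

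The difficulty is that a small change in the data may change the candidates completely, so validating a perturbed fit says little about the original fit. We therefore construct a chain of slightly perturbed samples and improve one estimate of the mean by successive projections along it. The total improvement is bounded, so at most stages little is left to improve. The chain is close enough to stationarity that this conclusion transfers to the observed sample.

Several ingredients are borrowed. Creating validation data by randomization appears in Nemirovski (2000), Oliveira, Lei and Tibshirani (2021) and Leiner et al. (2025). The projections are those of Kaczmarz (1937), and the bound on their total progress is the energy argument used in multicalibration [Hébert-Johnson et al. (2018)]. Choosing a perturbation level at random is familiar from Montanari (2008). Our chaining lemma adapts Rudelson and Vershynin (2008).

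Section 2 describes the setting and the effect of screening. Section 3 introduces the selector. Section 4 proves its optimality and examines the restriction on dimension. Section 5 concludes, and the lemmas are proved in the Appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. Products and scalar functions of vectors act coordinatewise, and $\chi^2(Q,P)=\int(dQ/dP-1)^2dP$. The constant $C$ does not depend on $n$ and may change from line to line. We take $n,p\ge3$, and all minimizers are chosen measurably.

## 2. Data-driven candidate models and the effect of screening.

The working family is $\exp\{y\theta-b(\theta)+c(y)\}$, where $\theta$ ranges over an open interval containing $0$. Fix a compact subinterval $J$ containing $0$, and let $0<c_1\le b''\le c_2$ on $J$. The responses $y_1,\dots,y_n$ are independent, with laws $P_i$ and means $\mu_i=b'(\theta_i)$. The $P_i$ need not belong to the working family, and $\theta$ need not be linear in the fixed $n\times p$ design matrix $X$.

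A *candidate rule* is a Borel map that assigns to each response vector $z$ the coefficient vectors $\hat\beta_1(z),\dots,\hat\beta_M(z)\in\mathbb R^p$. We require only that their supports together contain at most $s$ indices. Screening, grouping, fitting and tuning are all part of the rule. Define

$$\eta(w;z)=\sum_{k=1}^Mw_kX\hat\beta_k(z),\qquad W(z)=\{w\in[0,1]^M:\eta(w;z)\in J^n\}.$$

The set $\mathcal C(z)=\{\eta(w;z):w\in W(z)\}$ is compact and convex, and it contains $0$. Let $H(z)$ be the orthogonal projection onto the span of the $M$ fitted vectors.

The set $W(y)$ is the whole cube whenever all fitted averages lie in $J^n$. For logistic regression, this is the analogue for fitted values of the curvature condition (4.3) of Ando and Li (2017).

We use their KL loss:

$$D(\eta)=\sum_{i=1}^n\{b(\eta_i)-b(\theta_i)-\mu_i(\eta_i-\theta_i)\},\qquad L(w)=D(\eta(w;y)).$$

Put $L^*(z)=\min_{\mathcal C(z)}D$ and $L^*=L^*(y)=\min_{w\in W(y)}L(w)$. For $\eta,\theta\in J^n$,

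$$\|b'(\eta)-\mu\|^2\le(2c_2^2/c_1)D(\eta).\tag{2.1}$$

In the procedure of Ando and Li (2017), the groups are formed once, and only the coefficients are refitted when an observation is deleted. Let $\hat w^{\rm CV}$ denote the resulting weights.

**THEOREM 1.** *There is a sequence of normal linear regression problems, with $M=2$ and with groups formed by ranking marginal $p$-values, such that the selected models satisfy conditions (R1), (R2) and (A1)–(A5) of Ando and Li (2017), but*

$$L(\hat w^{\rm CV})\big/\inf_{w\in[0,1]^2}L(w)\to\infty\quad\text{in probability}.$$

**PROOF.** Let $n=4^k$, and let $x_0=\mathbf 1,x_1,\dots,x_{n-1}$ be the columns of the $k$th Kronecker power of the $4\times4$ Sylvester–Hadamard matrix. The predictors are $x_1,\dots,x_{n-1}$. The $k$th Kronecker power $h$ of $(1,1,1,-1)'$ satisfies $|x_j'h|=n^{1/2}$ for all $j$. Take

$$y\sim N(x_1+\alpha h,I),\qquad n\alpha^2=n^{1/2}(\log n)^{1/4},\qquad q=\lfloor(n/\log n)^{1/2}\rfloor.$$

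Model 1 uses the top-ranked predictor, and model 2 uses the next $q$.

The ranking is by $|z_j|$, where $z_j=x_j'y/n^{1/2}$. The $z_j$ are independent normal variables with unit variance. Their means are $n^{1/2}\pm\alpha$ for $j=1$ and $\pm\alpha$ otherwise. Hence $x_1$ ranks first except with exponentially small probability.

Let $S_1$, $S_2$ and $S_3$ be the sums of $z_j^2$ over model 1, model 2 and the remaining indices. The number of $j\ge2$ with $z_j^2\ge(\log n)/2$ is binomial with mean at least $n^{3/4-o(1)}$. Thus $S_2\ge(q\log n)/2$ with probability tending to one.

We always have $2L(w)\ge(n-q-1)\alpha^2$, while $2EL(1,0)=n\alpha^2+O(1)$. So both the smallest loss and the smallest risk are asymptotic to $n\alpha^2/2$, which gives (A3). The other conditions hold because the errors are normal, the means are bounded, $\|\mu\|^2/n\to1$, $q\le n^{1/2}$, and a model with $p_k$ predictors has constant leverage $p_k/n$.

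Put $g_k=p_k/(n-p_k)$. If $\hat\eta_k$ is the fit of model $k$, its leave-one-out fit is $\hat\eta_k-g_k(y-\hat\eta_k)$. Cross-validation therefore minimizes

$$S_1(1-w_1+w_2g_2)^2+S_2(1-w_2+w_1g_1)^2+S_3(1+w_1g_1+w_2g_2)^2.$$

For large $n$, half the derivative in $w_2$ is at most $2g_2\|y\|^2-S_2(1-w_2)$. It follows that $1-\hat w_2^{\rm CV}\le2g_2\|y\|^2/S_2=O_p(1/\log n)$. With probability tending to one,

$$2L(\hat w^{\rm CV})\ge(\hat w_2^{\rm CV}S_2^{1/2}-\alpha q^{1/2})^2\ge(q\log n)/3.$$

Since $q\log n/(n\alpha^2)\to\infty$, the proof is complete. □

## 3. A new weight selection procedure.

The procedure has three steps and two tuning parameters, an integer $T\ge1$ and a number $\tau\in(0,1/2]$. Put $\delta=\tau/T$.

### 3.1. *Step 1: Preparation of the perturbed samples.*

Draw independent Bernoulli$(1/2)$ variables $A_1,\dots,A_n$. Let $\mathcal G$ be the $\sigma$-field generated by $A$ and by the responses with $A_i=0$. For each $i$ with $A_i=1$, choose a $\mathcal G$-measurable probability distribution $Q_i$. A nonrandom choice is allowed.

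Set $Z^0=y$. For $j=1,\dots,T$, draw independent Bernoulli$(\delta)$ variables $B_i^j$. If $A_iB_i^j=1$, let $Z_i^j$ be a fresh draw from $Q_i$. Otherwise let $Z_i^j=Z_i^{j-1}$. Put

$$N_i^j=2A_iB_i^j/\delta.$$

### 3.2. *Step 2: Estimation of the mean by successive projections.*

Draw $t$ uniformly from $\{1,\dots,T\}$, independently of everything else. Start from $f^{t-1}=b'(\tilde\eta)$, where

$$\tilde\eta\in\operatorname*{argmin}_{\eta\in\mathcal C(Z^t)}\sum_{i=1}^nN_i^t\{b(\eta_i)-Z_i^{t-1}\eta_i\}.\tag{3.1}$$

Let $\Pi$ clip each coordinate to the interval $b'(J)$. For $j=t-1,\dots,1$, compute

$$\tilde y^j=\Pi f^j+N^j(Z^{j-1}-\Pi f^j),\qquad f^{j-1}=f^j+H(Z^j)(\tilde y^j-f^j).\tag{3.2}$$

Thus the candidates are rebuilt from $Z^j$, and the values that were overwritten at stage $j$ are used to correct $f^j$ within their span.

### 3.3. *Step 3: Selection of the weights.*

For $f\in\mathbb R^n$, let

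$$w_f\in\operatorname*{argmax}_{w\in W(y)}\sum_{i=1}^n\{f_i\eta_i(w;y)-b(\eta_i(w;y))\}.$$

Our selector is $\hat w=w_{f^0}$, and the final estimate is $\eta(\hat w;y)$.

**REMARK 1.** Given the $Q_i$, the computation consists of at most $T+1$ runs of the candidate rule, two convex programs in $M$ variables and at most $T-1$ least squares projections. The perturbed samples affect the final estimate only through $\hat w$.

## 4. Theoretical results for the weight selector.

### 4.1. *Assumptions.*

The constants $\sigma$ and $K_0$ below and the interval $J$ are fixed. The quantities $p,s,M,\kappa,T,\tau$ and the candidate rule may depend on $n$.

(C1) $\theta_i\in J$ and $\operatorname{Var}(y_i)\le\sigma^2$ for all $i$.

(C2) $|x_{ij}|\le1$, and $\|X\gamma\|^2\ge\kappa n\|\gamma\|^2$ whenever $\|\gamma\|_0\le2s$. Moreover, with $d_n=s(\log p)/\kappa$,

$$\epsilon_n=\{d_n(\log n)^3/n\}^{1/2}\to0.$$

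(C3) $Q_i\le K_0P_i$ as measures whenever $A_i=1$, and

$$\Lambda=\tau^2\sum_{i:A_i=1}\chi^2(Q_i,P_i)=O_p(1).$$

(C4) $\zeta_n$ is a positive nonrandom sequence with $L^*=O_p(\zeta_n)$.

We say that $L^*$ has *exact order* $\zeta_n$ if, in addition, $\zeta_n=O_p(L^*)$.

**REMARK 2.** The domination in (C3) gives $\chi^2(Q_i,P_i)\le K_0$, so $\tau=1/(2n^{1/2})$ always makes $\Lambda$ bounded. For logistic regression, (C1) implies the domination with $Q_i=$ Bernoulli$(1/2)$. For counts, $Q_i$ may be the point mass at zero if $P(y_i=0)$ is bounded below. For continuous responses, $Q_i$ may be uniform on an interval where the densities are bounded below.

**REMARK 3.** We compare these conditions with those of Ando and Li (2017). If $W(y)$ is the whole cube, their minimum risk satisfies (C4) by Markov's inequality. For fixed candidates, their (4.9) shows that it is the exact order of $L^*$. Their (A1) requires at least four moments. Their (A3) and (A5) force $s=o(\zeta_n)$, whereas we allow $s$ to be much larger than $\zeta_n$. On the other hand, they do not assume (C2), (C3) or a compact $J$. The two sets of hypotheses are therefore not nested.

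### 4.2. *Asymptotic optimality after arbitrary screening.*

**THEOREM 2.** *Assume (C1)–(C4) and $T\epsilon_n\to0$. For every sequence of candidate rules,*

$$L(\hat w)-\min_{w\in W(y)}L(w)=O_p\Big(\frac{\zeta_n}{T}+\frac{TM}{\tau}\Big).\tag{4.1}$$

*In particular, if $L^*$ has exact order $\zeta_n$, $T\to\infty$ and $TM/\tau=o(\zeta_n)$, then*

$$\frac{L(\hat w)}{\min_{w\in W(y)}L(w)}\to1\quad\text{in probability}.\tag{4.2}$$

Probabilities refer to both the data and the randomization. Remark 2 gives the first corollary immediately.

**COROLLARY 1.** *Assume (C1) and (C2), and let $L^*$ have exact order $\zeta_n$. Use nonrandom $Q_i\le K_0P_i$ and $\tau=1/(2n^{1/2})$. If*

$$Mn^{1/2}=o(\zeta_n),$$

*then (4.2) holds for every $T\to\infty$ such that $T\epsilon_n\to0$ and $TMn^{1/2}=o(\zeta_n)$.*

Such a sequence $T$ always exists. If $\epsilon_n$ and $Mn^{1/2}/\zeta_n$ decay polynomially, $T=\lceil\log n\rceil$ will do.

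The corollary covers the example of Theorem 1, with $J=[-4,4]$, $Q_i$ uniform on $[0,1]$ and $T=\lceil\log\log n\rceil$. In that example $\max_{j\ne1}|z_j|\le2(\log n)^{1/2}$ with probability tending to one, so $W(y)$ is the whole square with probability tending to one.

For binary responses, the $Q_i$ can be fitted to the data. Put $\mathcal S=\{X\beta\in J^n:\|\beta\|_0\le s\}$, and let $\check\eta$ minimize $\sum_i(1-A_i)\{b(\eta_i)-y_i\eta_i\}$ over $\mathcal S$.

**COROLLARY 2.** *Let the responses be binary and the working model logistic. Assume (C1) and (C2), and let $L^*$ have exact order $\zeta_n$. Use $Q_i=$ Bernoulli$(b'(\check\eta_i))$ and $\tau=\frac12(\zeta_n+d_n)^{-1/2}$. If*

$$M^2+Md_n^{1/2}=o(\zeta_n),$$

*then (4.2) holds for every $T\to\infty$ such that $T\epsilon_n\to0$ and $TM/\tau=o(\zeta_n)$.*

For example, fixed $M$ and $\kappa$ with $p=n^2$, $s\asymp n^{1/3}$ and $\zeta_n=n^{1/4}$ are allowed. When $\zeta_n=O(d_n)$, the same proof permits $\tau=\frac12d_n^{-1/2}$.

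To prove Theorem 2, we need five lemmas, all under its assumptions. The first reduces weight selection to estimation of a projection of $\mu$.

**LEMMA 1.** *For every $f\in\mathbb R^n$, $\;L(w_f)-L^*\le\|H(y)(f-\mu)\|^2/(2c_1)$.*

Given $\mathcal G$, a coordinate $Z_i^j$ with $A_i=1$ has law

$$P_i^j=(1-a_j)P_i+a_jQ_i,\qquad a_j=1-(1-\delta)^j\le\tau.$$

For such $i$ and $j\ge1$, put

$$\omega_i^j=2\frac{dQ_i}{dP_i^j}(Z_i^j),\qquad m_i^j=\int v\,dP_i^{j-1}(v)-\mu_i.$$

Set $\omega_i^j=m_i^j=0$ when $A_i=0$. Let $\mathcal F_j$ be generated by $\mathcal G$, $Z^j$ and $(N^l,Z^l)_{j<l\le T}$.

**LEMMA 2.** *We have $0\le\omega_i^j\le2K_0$ and $\|m^j\|^2\le\sigma^2\Lambda$. Given $\mathcal F_j$, the pairs $(N_i^j,Z_i^{j-1})$, $i\le n$, are independent, and*

$$E[N_i^j\mid\mathcal F_j]=\omega_i^j,\qquad E[N_i^jZ_i^{j-1}\mid\mathcal F_j]=\omega_i^j(\mu_i+m_i^j),$$

$$E[(N_i^j)^2(1+|Z_i^{j-1}|)^2\mid\mathcal F_j]\le C/\delta.$$

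**LEMMA 3.** *Let $\phi:\mathbb R^n\to[0,1]$ be a $\mathcal G$-measurable random function. For $0\le j\le T$ and $\ell>0$,*

$$E\phi(Z^0)\le P(\Lambda>\ell)+e^\ell\{E\phi(Z^j)\}^{1/2}.$$

*The same inequality holds with $Z^0$ and $Z^j$ interchanged.*

The next lemma controls the multipliers $\omega^j$ uniformly over all possible selections. Define

$$\mathcal U=\{X\gamma:\|\gamma\|_0\le2s,\ \|X\gamma\|\le1\},\qquad\mathcal B=\{X\gamma:\|\gamma\|_1\le1\},\qquad\lambda=\Big(\frac{2s}{\kappa n}\Big)^{1/2}.$$

By (C2), $\mathcal U\subset\lambda\mathcal B$. Let $\mathcal N(\mathcal E,a)$ be the least number of sets of sup-norm diameter at most $a$ that cover $\mathcal E$, and put $I(\mathcal E)=\int_0^\infty\{\log\mathcal N(\mathcal E,a)\}^{1/2}da$.

The functional $I$ is monotone and translation invariant. A map that is $c$-Lipschitz in the sup norm increases it by at most the factor $c$. Also, $I(\mathcal E+\mathcal E')\le2I(\mathcal E)+2I(\mathcal E')$.

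**LEMMA 4.** *We have $I(\mathcal U)\le I(\lambda\mathcal B)\le C\epsilon_n$. Let $\xi$ be $\omega^j-\mathbf 1$ or $2A-\mathbf 1$, and let $\mathcal E$ be a nonrandom set of vectors of norm at most $R$. Then*

$$E\sup_{u\in\mathcal U,\,e\in\mathcal E}\Big(\sum_i\xi_iu_ie_i\Big)^2\le C\{R\epsilon_n+I(\mathcal E)\}^2.$$

Taking $\mathcal E=\mathcal U$ shows that, with probability tending to one,

$$\Big|\sum_i\xi_iv_i^2\Big|\le\|v\|^2/2\quad\text{for all }v=X\gamma\text{ with }\|\gamma\|_0\le2s.\tag{4.3}$$

**LEMMA 5.** *If Step 2 is started at $t=T$, then $\|f^{T-1}-\mu\|^2=O_p(\zeta_n+M/\delta)$.*

**PROOF OF THEOREM 2.** We first study the *reference run*, which starts at $t=T$. For this run, write $H_j=H(Z^j)$ and

$$r_j=\|H_j(f^j-\mu)\|^2,\qquad q_j=\|H_j(\tilde y^j-\mu)\|^2.$$

Both $f^j$ and $H_j$ are $\mathcal F_j$-measurable. By (3.2), $f^{j-1}-\mu=(I-H_j)(f^j-\mu)+H_j(\tilde y^j-\mu)$. Hence

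$$\|f^{j-1}-\mu\|^2=\|f^j-\mu\|^2-r_j+q_j,\qquad1\le j\le T-1.\tag{4.4}$$

Put $\nu^j=\tilde y^j-E[\tilde y^j\mid\mathcal F_j]$. Lemma 2 gives

$$\tilde y^j-\mu=\nu^j+\omega^jm^j+(\omega^j-\mathbf 1)(\mu-\Pi f^j).\tag{4.5}$$

Because $\Pi f^j$ has bounded entries, the coordinates of $\nu^j$ are conditionally independent and centered, with variances at most $C/\delta$. Since $\operatorname{tr}H_j\le M$,

$$E\|H_j\nu^j\|^2\le CM/\delta,\qquad\|\omega^jm^j\|^2\le C\Lambda.\tag{4.6}$$

To handle the last term of (4.5), let $R^2=C_*(\zeta_n+TM/\delta)$ for a large constant $C_*$. Define the nonrandom sets

$$\mathcal S_R=\{\eta\in\mathcal S:\|b'(\eta)-\mu\|\le R\},$$

$$\mathcal E=\{e=\mu-\Pi(b'(\eta)+v):\ \eta\in\mathcal S_R,\ v\in2RT^{1/2}\lambda\mathcal B,\ \|e\|\le R\}.$$

Two elements of $\mathcal S_R$ differ by an element of $(2R/c_1)\mathcal U$. The maps $b'$ and $\Pi$ are Lipschitz, so $I(\mathcal E)\le CRT^{1/2}\epsilon_n$. Put

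$$\Delta_j=\sup_{u\in\mathcal U,\,e\in\mathcal E}\Big|\sum_i(\omega_i^j-1)u_ie_i\Big|,$$

with $\Delta_j=0$ if $\mathcal E$ is empty. Lemma 4 yields

$$E\sum_{j=1}^{T-1}\Delta_j^2\le CT^2\epsilon_n^2R^2=o(R^2).\tag{4.7}$$

Let $\bar q_j=3(\|H_j\nu^j\|^2+\|\omega^jm^j\|^2+\Delta_j^2)$, and consider the event

$$\Omega=\Big\{\|f^{T-1}-\mu\|^2\le R^2/2,\ \ \sum_{j=1}^{T-1}\bar q_j\le R^2/2\Big\}.$$

By Lemma 5, (4.6) and (4.7), $\limsup_nP(\Omega^c)$ can be made arbitrarily small by the choice of $C_*$.

We show by downward induction that $q_j\le\bar q_j$ on $\Omega$. Fix $0\le j\le T-1$, and suppose that $q_l\le\bar q_l$ for $j<l\le T-1$. Summing (4.4) over these $l$ gives

$$\|f^j-\mu\|^2+\sum_{l=j+1}^{T-1}r_l\le R^2,\qquad\sum_{l=j+1}^{T-1}q_l\le R^2/2.\tag{4.8}$$

Each increment $f^{l-1}-f^l$ is a combination of at most $s$ columns of $X$ and has norm at most $r_l^{1/2}+q_l^{1/2}$. It therefore belongs to $(r_l^{1/2}+q_l^{1/2})\lambda\mathcal B$. By (4.8) and the Cauchy–Schwarz inequality,

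$$f^j-b'(\tilde\eta)\in2RT^{1/2}\lambda\mathcal B.$$

Moreover, $\tilde\eta\in\mathcal S_R$ and $\|\mu-\Pi f^j\|\le\|\mu-f^j\|\le R$. Thus $\mu-\Pi f^j\in\mathcal E$. The unit ball of the range of $H_j$ lies in $\mathcal U$, so (4.5) gives $q_j\le\bar q_j$ if $j\ge1$. This completes the induction.

Now take $j=0$ in (4.8). Since $r_0\le\|f^0-\mu\|^2$,

$$\sum_{j=0}^{T-1}r_j\le R^2\quad\text{on }\Omega.\tag{4.9}$$

We return to the actual procedure, with its random starting point $t$, and put $r=\|H(y)(f^0-\mu)\|^2$. For $x>0$, let $\phi_k(z)$ be the probability that $r>x$ when Steps 1 and 2 are run with the given $A$ and $Q_i$, with $Z^0=z$ and with $t=k$.

Given $\mathcal G$, the transition in Step 1 is the same at every stage, and so is the update (3.2). Stages $T,\dots,T-k+1$ of the reference run are therefore a run of length $k$ applied to the data $Z^{T-k}$. Consequently,

$$E\phi_k(Z^{T-k})=P(r_{T-k}>x).$$

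Lemma 3, Jensen's inequality and (4.9) give

$$\begin{aligned}P(r>x)=\frac1T\sum_{k=1}^TE\phi_k(Z^0)&\le P(\Lambda>\ell)+e^\ell\Big\{\frac1T\sum_{j=0}^{T-1}P(r_j>x)\Big\}^{1/2}\\&\le P(\Lambda>\ell)+e^\ell\Big\{P(\Omega^c)+\frac{R^2}{Tx}\Big\}^{1/2}.\end{aligned}$$

Choose $\ell$ large, then $C_*$ large, and then $x$ a large multiple of $R^2/T$. This proves $r=O_p(\zeta_n/T+M/\delta)$. Lemma 1 and $\delta=\tau/T$ yield (4.1), and (4.2) follows. □

**PROOF OF COROLLARY 2.** The rate condition is equivalent to $M/\tau=o(\zeta_n)$, so we need only verify (C3). Domination holds because the $\mu_i$ are bounded away from $0$ and $1$. Also, $\chi^2(Q_i,P_i)\le C\{b'(\check\eta_i)-\mu_i\}^2$.

Let $\eta^0$ minimize $D$ over $\mathcal S$. This vector is nonrandom and $D(\eta^0)\le L^*$, so (2.1) gives $\|b'(\eta^0)-\mu\|^2=O(\zeta_n)$. With $v=\check\eta-\eta^0$, the definition of $\check\eta$ implies

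$$0\ge\sum_i(1-A_i)\big[\{b'(\eta_i^0)-y_i\}v_i+c_1v_i^2/2\big].$$

We apply (4.3) with $\xi=2A-\mathbf 1$, a case whose proof uses only (C2). With probability tending to one, $\sum_i(1-A_i)v_i^2\ge\|v\|^2/4$, and then

$$c_1\|v\|/8\le\|b'(\eta^0)-\mu\|+\lambda\|X'\{(\mathbf 1-A)(y-\mu)\}\|_\infty.$$

For independent centered $\varepsilon_i$ with bounded variances, symmetrization and the sub-Gaussian maximal inequality give

$$E\|X'\varepsilon\|_\infty\le C(n\log p)^{1/2}.\tag{4.10}$$

Hence $\|b'(\check\eta)-\mu\|^2=O_p(\zeta_n+d_n)$, and $\Lambda=O_p(1)$. □

**REMARK 4.** The choice $f=y$ in Lemma 1 corresponds to maximizing the in-sample likelihood. Its excess loss is $O_p(s)$ for prespecified supports. By (4.10), it is $O_p(d_n)$ after arbitrary screening. Overfitting is thus negligible when $d_n=o(\zeta_n)$. The difficult range is $\zeta_n=O(d_n)$, which contains the example of Theorem 1.

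### 4.3. *The number of selected predictors.*

For a Hadamard design, (C2) permits $s=o(n/\log^4n)$. The next result shows that at most logarithmic factors can be gained.

**THEOREM 3.** *Consider logistic regression with an $n\times n$ Hadamard design and $J=[-1,1]$. There is a candidate rule with $M=1$ and $s=n$ for which no weight selector, randomized or not, satisfies (4.2) for every sequence of means with $\mu_i\in\{0.3,0.4,0.6,0.7\}$. The failure occurs along means for which $L^*$ has exact order $n$.*

**PROOF.** Take $X\hat\beta_1(z)=2z-\mathbf 1$. Fix $a\in\{0.6,0.7\}$, and suppose that every $\mu_i$ is $a$ or $1-a$. With $\operatorname{Ent}$ denoting binary entropy,

$$\frac{L(w)}n=\log(1+e^w)-\frac wn\sum_iP_i(\{y_i\})-\operatorname{Ent}(a).$$

The variables $P_i(\{y_i\})$ are independent and identically distributed, with mean $\pi_a=a^2+(1-a)^2$. Hence $L(w)/n$ converges in probability, uniformly in $w$, to a strictly convex function. Its minimum is $\operatorname{Ent}(\pi_a)-\operatorname{Ent}(a)>0$, attained at $w_a=\operatorname{logit}\pi_a\in(0,1)$.

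If (4.2) held along every such sequence, $\hat w$ would converge to $w_a$ in probability, uniformly over these means. Now choose the $\mu_i$ independently and uniformly from $\{a,1-a\}$. Then $y$ is uniform on $\{0,1\}^n$ for both values of $a$. So $\hat w$ would converge to both $w_{0.6}$ and $w_{0.7}$, which are distinct. □

## 5. Conclusion.

We have extended the optimality of weight-relaxed averaging from fixed candidates to arbitrary sparse candidates built from the same sample, under the boundedness, design and minorization conditions of Section 4.1. The extension requires a change of selector, because leave-one-out weights can fail after screening.

Several questions remain. We do not know whether the lower bounds on $\zeta_n$ in the two corollaries are necessary. The parameter $T$ must diverge slowly, and a data-driven choice would be useful. The pilot in Corollary 2 is a best subset fit, although any $\mathcal G$-measurable pilot in $J^n$ with the same error rate can replace it. Finally, our results are asymptotic, and we have not studied the procedure numerically.

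## APPENDIX

**PROOF OF LEMMA 1.** Put $F_f(\eta)=\sum_i\{b(\eta_i)-f_i\eta_i\}$. The vector $\hat\eta=\eta(w_f;y)$ minimizes $F_f$ over the convex set $\mathcal C(y)$. Let $\eta^*$ minimize $D$ over this set, and put $v=\hat\eta-\eta^*$. Strong convexity gives $F_f(\eta^*)-F_f(\hat\eta)\ge c_1\|v\|^2/2$. Since $H(y)v=v$,

$$D(\hat\eta)-D(\eta^*)=F_f(\hat\eta)-F_f(\eta^*)+(f-\mu)'v\le\|H(y)(f-\mu)\|\,\|v\|-c_1\|v\|^2/2.$$

Maximizing the right side over $\|v\|$ completes the proof. □

**PROOF OF LEMMA 2.** Coordinates with $A_i=0$ are trivial, so let $A_i=1$. Since $K_0\ge1$, (C3) gives $Q_i/K_0\le P_i^j\le K_0P_i$. This bounds $\omega_i^j$ and the second moment of $P_i^j$. Next,

$$m_i^j=a_{j-1}\int(v-\mu_i)(dQ_i/dP_i-1)\,dP_i(v),$$

and the Cauchy–Schwarz inequality gives $\|m^j\|^2\le\sigma^2\Lambda$.

Given $\mathcal G$, the coordinates evolve as independent Markov chains. The pairs $(N_i^j,Z_i^{j-1})$ are therefore independent given $\mathcal F_j$, and the conditional law of the $i$th pair depends only on $\mathcal G$ and $Z_i^j$. For $g$ integrable under $P_i$ and bounded $h$,

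$$E[N_i^jg(Z_i^{j-1})h(Z_i^j)\mid\mathcal G]=2\int g\,dP_i^{j-1}\int h\,dQ_i=\int g\,dP_i^{j-1}\;E[\omega_i^jh(Z_i^j)\mid\mathcal G].$$

Hence $E[N_i^jg(Z_i^{j-1})\mid\mathcal F_j]=\omega_i^j\int g\,dP_i^{j-1}$. The three moment statements follow, the last because $(N_i^j)^2=2N_i^j/\delta$. □

**PROOF OF LEMMA 3.** Condition on $\mathcal G$. For $A_i=1$, we have $\chi^2(P_i^j,P_i)=a_j^2\chi^2(Q_i,P_i)$. Since $P_i^j\ge P_i/2$, we also have $\chi^2(P_i,P_i^j)\le2a_j^2\chi^2(Q_i,P_i)$.

By independence, the likelihood ratio between the laws of $Z^0$ and $Z^j$ has second moment at most $e^{2\Lambda}$ in either direction. The Cauchy–Schwarz inequality and $\phi^2\le\phi$ give

$$E[\phi(Z^0)\mid\mathcal G]\le e^\Lambda\{E[\phi(Z^j)\mid\mathcal G]\}^{1/2},$$

and likewise with the roles reversed. Integrate over $\{\Lambda\le\ell\}$ and apply Jensen's inequality. □

**PROOF OF LEMMA 4.** We first use Maurey's sampling argument. Each point of $\mathcal B$ is the mean of a random vector whose values are $0$ or signed columns of $X$. By Hoeffding's lemma, the average of $k$ independent copies has expected sup-norm error at most $\{2\log(2n)/k\}^{1/2}$. There are at most $(2p+1)^k$ such averages.

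Combining this with $\mathcal B\subset[-1,1]^n$, we obtain

$$\log\mathcal N(\mathcal B,a)\le\min\{Ca^{-2}\log n\log p,\ n\log(4/a)\},\qquad0<a<2,$$

while $\mathcal N(\mathcal B,a)=1$ for $a\ge2$. Use the second bound for $a\le1/n$ and the first for $a>1/n$. This gives $I(\mathcal B)\le C(\log n)^{3/2}(\log p)^{1/2}$, so $I(\lambda\mathcal B)\le C\epsilon_n$.

Suppose now that $\xi$ has independent, centered and uniformly bounded coordinates. The process $\sum_i\xi_iu_ie_i$ vanishes at $u=0$. It has sub-Gaussian increments for the metric

$$R\|u-u'\|_\infty+\|e-e'\|_\infty,$$

because this quantity bounds $\|ue-u'e'\|$. The covering number at scale $a$ is at most $\mathcal N(\mathcal U,a/2R)\,\mathcal N(\mathcal E,a/2)$.

Dudley's inequality bounds the $L^2$ norm of the oscillation of a sub-Gaussian process by a constant times the integral of the square root of its metric entropy [van der Vaart and Wellner (1996), Corollary 2.2.5]. Here it gives the bound $C\{RI(\mathcal U)+I(\mathcal E)\}$, which proves the claim for $\xi=2A-\mathbf 1$.

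Finally, write $\omega^j-\mathbf 1=(\omega^j-2A)+(2A-\mathbf 1)$. Given $\mathcal G$, the first summand has independent, centered and bounded coordinates. Apply the preceding bound to each summand. □

**PROOF OF LEMMA 5.** Write $N,\omega,m$ for $N^T,\omega^T,m^T$, and put $Z=Z^{T-1}$ and $H=H(Z^T)$. Let $\eta^*$ minimize $D$ over $\mathcal C(Z^T)$. Lemma 3 and (C4) give $L^*(Z^T)=O_p(\zeta_n)$. By (2.1) and Lemma 2,

$$G=2K_0\{\|b'(\eta^*)-\mu\|+\|m\|\}\quad\text{satisfies}\quad G^2=O_p(\zeta_n+1).$$

For $v\in\mathcal V=\mathcal C(Z^T)-\eta^*$, define

$$F(v)=\sum_iN_i\{b(\eta_i^*+v_i)-b(\eta_i^*)-Z_iv_i\},\qquad\bar F(v)=E[F(v)\mid\mathcal F_T].$$

The event (4.3) with $\xi=\omega-\mathbf 1$ is $\mathcal F_T$-measurable and has probability tending to one. On this event, Lemma 2 gives

$$\bar F(v)\ge\frac{c_1}2\sum_i\omega_iv_i^2-G\|v\|\ge\frac{c_1}4\|v\|^2-G\|v\|.\tag{A.1}$$

The $i$th summand of $F$ vanishes at $v_i=0$ and is Lipschitz in $v_i$ with constant $k_i=CN_i(1+|Z_i|)$. Let $\iota_i$ be independent random signs. The contraction principle states that composing the coordinates with contractions that vanish at zero at most doubles the expected absolute supremum of a Rademacher process [Ledoux and Talagrand (1991), Theorem 4.12].

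For any $\mathcal F_T$-measurable $\rho>0$, symmetrization, contraction and Lemma 2 therefore give

$$E\Big[\sup_{v\in\mathcal V,\,\|v\|\le\rho}|F(v)-\bar F(v)|\,\Big|\,\mathcal F_T\Big]\le4\rho\,E\big[\|H(\iota k)\|\mid\mathcal F_T\big]\le C\rho(M/\delta)^{1/2}.\tag{A.2}$$

Take $\rho=\max\{8G/c_1,\ x(M/\delta)^{1/2}\}$ for a constant $x>0$. The function $F$ is convex, $F(0)=0$, and $F(\tilde\eta-\eta^*)\le0$ by (3.1). If $\|\tilde\eta-\eta^*\|>\rho$, there is thus a point $v\in\mathcal V$ with $\|v\|=\rho$ and $F(v)\le0$. At this point, (A.1) gives $\bar F(v)-F(v)\ge c_1\rho^2/8$.

By (A.2) and Markov's inequality, $P(\|\tilde\eta-\eta^*\|>\rho)\le C/x+o(1)$. Hence $\|\tilde\eta-\eta^*\|^2=O_p(\zeta_n+M/\delta)$. The Lipschitz property of $b'$ and the bound on $G$ complete the proof. □
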